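# 1 − 1/e Is the Locality Threshold of Decentralized Continuous DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a well-connected network, decentralized gradient tracking approaches the ratio $1-1/e$ for monotone DR-submodular maximization in a number of rounds independent of the network size $n$ and the dimension $d$. We ask how far such locality can go, and show that it ends at $1-1/e$, even when messages and local computation are unlimited. On networks with spectral gap at least $\delta^2$, a fixed ratio below $1-1/e$ takes $\Theta(1/\delta)$ rounds, while a fixed ratio strictly between $1-1/e$ and $1$ takes $\Theta(\min\{d,\log n\}/\delta)$ rounds, provided $\min\{d,\ln n\}\ge2\ln(1/\delta)$. The same two rates hold with no spectral gap at all when neighbors need only agree to within $\delta$ on average. For quadratic objectives the threshold is $3/4$.

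## 1 Introduction

We study $n$ nodes of a graph that cooperate to solve

$$\mathrm{OPT}=\max_{x\in\mathcal C}F(x)=\max_{x_1=\dots=x_n\in\mathcal C}\ \frac1n\sum_{i=1}^nF_i(x_i).\tag{1}$$

Here $\mathcal C\subset\mathbb R^d_+$ is compact and convex, and the monotone DR-submodular function $F_i$ is known only to node $i$.

Xie et al. (2019) proposed the gradient tracking method DeGTFW for (1). By their Theorem 1 and Lemma 2, its outputs after $T$ rounds satisfy

$$\frac1n\sum_iF(x_i)\ge\Big(1-\frac1e\Big)\mathrm{OPT}-O\Big(\frac1{(1-\beta)^2T}\Big),$$

where $1-\beta$ is the spectral gap. Neither $n$ nor $d$ appears in this bound. On a large bounded-degree expander, DeGTFW therefore stops when each node has heard from a vanishing fraction of the network. Call an algorithm *local* if its number of rounds is independent of $n$ and $d$. *What is the best approximation ratio of a local algorithm?*

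Existing theory leaves two parts of this question open. The **first** is whether $1-1/e$ is a barrier at all. That ratio is called tight because of running-time and query lower bounds, which say nothing about nodes that can transmit whole functions and maximize them exactly. The **second** is whether locality requires expansion. On grids and geometric networks $\beta\to1$ as $n$ grows, and the bound above becomes vacuous.

We settle both parts. Our contributions are the following.

1. **Beyond $1-1/e$, no algorithm is local.** Every larger ratio needs $\Omega(\min\{d,\log n\}/\sqrt{1-\beta})$ rounds. This holds for smooth functions, a cardinality constraint and networks of degree three, with no limit on messages or computation.
2. **Below $1-1/e$, locality needs no spectral gap.** A Frank-Wolfe method, DeKFW, solves the right-hand side of (1) to value $(1-1/e)\mathrm{OPT}-\epsilon$ and neighbor disagreement $\delta$. It takes $O(\sqrt{\log(1/\epsilon)}/(\epsilon\delta))$ rounds on every network.
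3. **Both rates are tight.** A second method, DeKV, reaches any fixed ratio below $1$ and matches the lower bound. The factor $1/\delta$ in DeKFW is also necessary.

We also determine the thresholds of the two test problems of Xie et al. They are $3/4$ for quadratic programming and $1-(1-1/m)^m$ for movie recommendation with $m$ ratings per user.

## 2 Related Work

**Decentralized submodular maximization.** Mokhtari et al. (2018) introduced problem (1), building on continuous greedy (Vondrák, 2008; Bian et al., 2017). Xie et al. (2019) reduced the number of rounds to $O(1/\epsilon)$. Later work treats online versions (Zhang et al., 2022; Wan et al., 2026). To our knowledge, all these guarantees degenerate as $\beta\to1$.

**Dependence on the network.** For convex problems, Chebyshev acceleration gives the optimal factor $1/\sqrt{1-\beta}$ (Scaman et al., 2017). Lan et al. (2020) measure objective value and constraint violation separately, as we do, with bounds that involve an optimal dual multiplier. Vogels et al. (2022) analyze decentralized SGD beyond the spectral gap through averages over neighborhoods.

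**Hardness.** The classical barriers at $1-1/e$ concern queries (Nemhauser and Wolsey, 1978) and running time (Feige, 1998). Closest to our construction are the multi-peak functions of Dobzinski and Vondrák (2012). They show that beating $3/4$ for a sum of submodular functions requires exponentially many bits. We lower the off-peak value from $3/4$ to $1-1/e$, keep the functions smooth, and bound rounds in the LOCAL model (Linial, 1992), where bits are free. An analogue in another model is due to Yoshida (2011), who showed that linear programming gaps govern constant-query approximation of bounded-degree constraint satisfaction problems.

Table 1: Rounds for a fixed ratio, with $\mu=\min\{d,\ln n\}\ge2\ln(1/\delta)$.

| | ratio | gap at least $\delta^2$ | any network, disagreement $\delta$ |
|---|---|---|---|
| DeGTFW | $<1-1/e$ | $O(1/\delta^4)$ | ratio can fall to $0.6$ |
| DeKFW | $<1-1/e$ | $O(1/\delta)$ | $O(1/\delta)$ |
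| any algorithm | $>0$ | $\Omega(1/\delta)$ | $\Omega(1/\delta)$ |
| DeKV | $<1$ | $O(\mu/\delta)$ | $O(\mu/\delta)$ |
| any algorithm | $>1-1/e$ | $\Omega(\mu/\delta)$ | $\Omega(\mu/\delta)$ |

## 3 Notations and Preliminaries

A bold symbol $\boldsymbol x=(x_1,\dots,x_n)$ holds one vector per node, and matrices act by $(W\boldsymbol x)_i=\sum_jW_{ij}x_j$. The Euclidean norm is $\|\cdot\|$. We put $\langle\boldsymbol x,\boldsymbol y\rangle_n=\frac1n\sum_i\langle x_i,y_i\rangle$, with norm $\|\cdot\|_n$.

**DR-submodularity and monotonicity.** Each $F_i$ is nonnegative and differentiable on a box $\mathcal X\supseteq\mathcal C$ with least element $0$. It satisfies $\nabla F_i(x)\ge\nabla F_i(y)\ge0$ whenever $x\le y$.

**Network model.** The weight matrix $W$ is symmetric, nonnegative and doubly stochastic. Its off-diagonal entries are supported on the edges of the graph, and $\beta$ is its second largest eigenvalue in magnitude.

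In a round, neighbors may exchange arbitrary messages. Thus the output $x_i\in\mathcal C$ of a $t$-round algorithm is any function of the network, the constraint, shared random bits, and the functions $F_j$ with $\operatorname{dist}(i,j)\le t$.

**Quality of a solution.** We use

$$\bar F(\boldsymbol x)=\frac1n\sum_iF(x_i),\qquad V(\boldsymbol x)=\frac1n\sum_iF_i(x_i),\qquad \Delta(\boldsymbol x)^2=\frac1n\sum_{i,j}W_{ij}\|x_i-x_j\|^2 .$$

The first quantity is the one plotted by Xie et al. The other two are the objective and the constraint violation on the right-hand side of (1). Since $\Delta(\boldsymbol x)^2=2\langle\boldsymbol x,(I-W)\boldsymbol x\rangle_n$, the disagreement $\Delta$ is a seminorm with $\Delta\le2\|\cdot\|_n$.

## 4 DeKFW and DeKV Algorithms

In DeGTFW, the direction chosen at time $t$ sees initial gradients mixed by $W^t$, but is itself spread by $W^{T-t}$. Without a spectral gap, this mismatch costs a constant factor.

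**Proposition 1.** *For every odd $T\ge11$ there is a linear instance on a simplex, with gradients bounded independently of $T$, on which $T$ rounds of DeGTFW give $V(\boldsymbol x)\le0.6\,\mathrm{OPT}$.*

Our methods use the same kernel to collect information and to spread decisions. For integers $s,r\ge1$, let

$$K_s=\Big(\frac{I+W}2\Big)^s,\qquad Q_s=\sum_{|j|\le r}4^{-s}\binom{2s}{s+j}\,\mathsf T_{|j|}(W),$$

where $\mathsf T_j(\cos\vartheta)=\cos j\vartheta$ are the Chebyshev polynomials. The matrix $Q_s$ is the classical low-degree approximation of $K_s$ (Carne, 1985; Sachdeva and Vishnoi, 2014). By the three-term recurrence, multiplying by $Q_s$ takes $r$ gossip rounds.

### 4.1 Decentralized Kernel Frank-Wolfe

DeKFW sends one vector per edge per round and needs neither $n$ nor $\beta$. It projects onto $\mathcal C$ only once.

> **Algorithm 1: DeKFW**
>
> **Input:** $T\ge2$ and $\delta\in(0,1)$. Set $s=\lceil2/\delta^2\rceil$, $r=\lceil\sqrt{s\ln(2T)}\rceil$ and $\boldsymbol z^{(1)}=0$.
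>
> For $t=1,\dots,T$, each node $i$:
> 1. clips $(Q_s\boldsymbol z^{(t)})_i$ to the box $\mathcal X$, obtaining $u_i$;
> 2. computes $g_i=\nabla F_i(u_i)$, or an estimate of it;
> 3. finds $v_i\in\arg\max_{v\in\mathcal C}\langle v,(Q_s\boldsymbol g)_i\rangle$;
> 4. sets $z_i^{(t+1)}=z_i^{(t)}+v_i/T$.
>
> **Return:** the Euclidean projection $x_i$ of $(Q_s\boldsymbol z^{(T+1)})_i$ onto $\mathcal C$.

### 4.2 Decentralized Kernel Voting

DeKV searches a net of $\mathcal C$, so its computation and messages are exponential in $d$. Its purpose is to show that our lower bound is tight.

Fix $\eta\in(0,1)$, and let $R$ bound the norm on $\mathcal C$. Let $\mathcal Z\subseteq\mathcal C$ be an $\eta R$-net with $|\mathcal Z|\le(3/\eta)^d$.

We round distributions on $\mathcal Z$ by a softened form of correlated sampling (Kleinberg and Tardos, 2002). The nodes share independent uniform samples $(Z_t,U_t)\in\mathcal Z\times(0,1)$ for $t\ge1$. For a distribution $p$, put

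$$a_t=\min\Big\{1,\frac1\eta\Big(\sqrt{p(Z_t)/U_t}-1\Big)_+\Big\},\qquad \rho(p)=\sum_{t\ge1}a_t\prod_{t'<t}(1-a_{t'})\,Z_t .$$

Almost surely some $a_t$ equals $1$, so $\rho(p)\in\mathcal C$.

> **Algorithm 2: DeKV**
>
> **Input:** $\eta,\delta\in(0,1)$. Set $\nu=\max\{2,\min\{n,|\mathcal Z|\}\}$, $\lambda=\eta\delta/200$, $s=\lceil\lambda^{-2}\ln\nu\rceil$, $r=\lceil(s\ln(4\sqrt\nu/\lambda^2))^{1/2}\rceil$ and $\bar Q=\frac1s\sum_{t=1}^sQ_t$.
>
> Each node $i$:
> 1. forms the table $f_i=(F_i(z)-F_i(0))_{z\in\mathcal Z}$;
> 2. picks a maximizer $z_i$ of $(\bar Q\boldsymbol f)_i$ and lets $y_i$ be the point mass at $z_i$;
> 3. finds a distribution $\tilde p_i$ nearest to $(\bar Q\boldsymbol y)_i$ in $\ell_1$.
>
> **Return:** $x_i=\rho(\tilde p_i)$.

## 5 Convergence Analysis

All proofs are in the Appendix. We keep the regularity conditions of Xie et al. and make no assumption on $\beta$.

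**Assumption 1.** *We have $\|x\|\le R$ on $\mathcal C$. Each $F_i$ is $L$-smooth on $\mathcal X$, and $\|\nabla F_i(0)\|\le G$.*

Since $0\le\nabla F_i(x)\le\nabla F_i(0)$, each $F_i$ is $G$-Lipschitz. The first lemma relates our quality measures, and the second describes the kernels.

**Lemma 1.** *If $\beta<1$, then $|V(\boldsymbol x)-\bar F(\boldsymbol x)|\le G\Delta(\boldsymbol x)\sqrt{2/(1-\beta)}$.*

**Lemma 2.** *In spectral norm, $\|Q_s\|\le1$ and $\|Q_s-K_s\|\le2e^{-r^2/s}$. Both $\Delta(Q_s\boldsymbol z)$ and $\Delta(K_s\boldsymbol z)$ are at most $\sqrt{2/s}\,\|\boldsymbol z\|_n$.*

### 5.1 Analysis of DeKFW

**Theorem 1.** *Suppose each gradient estimate has mean square error at most $\sigma^2$. On every network, DeKFW uses $O(T\sqrt{\log T}/\delta)$ rounds, satisfies $\Delta(\boldsymbol x)\le\delta R$, and achieves*

$$\mathbb E\,V(\boldsymbol x)\ge\Big(1-\frac1e\Big)\mathrm{OPT}-\frac{3GR+4LR^2}T-2\sigma R .$$

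Exact gradients give $\sigma=0$. Mini-batches of $T^2$ unbiased samples with bounded variance give $\sigma=O(1/T)$.

### 5.2 Analysis of DeKV

Let $\bar K=\frac1s\sum_{t=1}^sK_t$, and take square roots entrywise. The next lemma is an entropy-increment argument of the kind used for random walks by Benjamini et al. (2015).

**Lemma 3.** *If $y_1,\dots,y_n$ are distributions on a common set of at most $\nu$ points, then $\Delta\big(\sqrt{\bar K\boldsymbol y}\big)^2\le(4\ln\nu)/s$.*

**Lemma 4.** *For distributions $p,q$ on $\mathcal Z$ and every $z\in\mathcal Z$,*

$$\Pr[\rho(p)=z]\ge\frac{p(z)}{(1+\eta)^2},\qquad \mathbb E\|\rho(p)-\rho(q)\|^2\le\Big(\frac{50R}\eta\Big)^2\|\sqrt p-\sqrt q\|^2 .$$

**Theorem 2.** *On every network, DeKV achieves $\mathbb E\,V(\boldsymbol x)\ge\mathrm{OPT}-4\eta GR$ and $\mathbb E\,\Delta(\boldsymbol x)\le\delta R$. Its number of rounds is*

$$O\Big(\frac{\min\{d\ln(3/\eta),\,\ln n\}+\ln(2/(\eta\delta))}{\eta\delta}\Big).$$

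## 6 Lower Bound

We plant one solution that is good for every node, and hide it among decoys that are good only in small regions. The first lemma arranges the decoys.

**Lemma 5.** *There is an absolute constant $c_1>0$ such that the following holds for all integers $J,h,\ell\ge1$. Put $N=6J^22^h+1$. There is a network of maximum degree three, with $n\le9J\ell2^h$ and $1-\beta\ge c_1/\ell^2$, and there are random sets $P_1,\dots,P_n\subseteq[N]$ such that:*

*(a) some element belongs to every $P_i$;*

*(b) for an independent uniform node $u$, every node $i$ and every $p\in[N]$,*

$$\Pr\big[p\in P_u\ \big|\ (P_j)_{\operatorname{dist}(i,j)\le h\ell}\big]\le2/J .$$

A node can lie in the regions of exponentially many decoys. We therefore need functions with many peaks whose smoothness does not depend on the number of peaks. Write $\mathcal C_k=\{x\in[0,1]^d:\sum_ex_e\le k\}$, for which $R=\sqrt k$.

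**Lemma 6.** *For each $\theta\in(0,1/20)$ there are constants $M,\Lambda$ such that the following holds for all $N\ge2$. For some $k$ and some $d=O_\theta(\log N)$, there are points $o_1,\dots,o_N\in\mathcal C_k$ and monotone DR-submodular functions $\Phi_P:[0,1]^d\to[0,1]$, indexed by $P\subseteq[N]$, such that:*

*(a) each $\Phi_P$ satisfies Assumption 1 with $GR\le\Lambda$ and $LR^2\le\Lambda$;*

*(b) $\Phi_P(o_p)\ge1-3\theta$ whenever $p\in P$;*

*(c) if $x\in\mathcal C_k$ is fixed and $P$ is random with $\max_p\Pr[p\in P]\le\xi$, then $\mathbb E\,\Phi_P(x)\le1-1/e+\theta+M\xi$.*

Call an instance *$\Lambda$-regular* if $\mathrm{OPT}\ge1/2$ and Assumption 1 holds with $R=1$ and $G,L\le\Lambda$. Rescaling $x$ to make $R=1$ replaces $G$ by $GR$ and $L$ by $LR^2$.

**Theorem 3.** *For each $\eta\in(0,1/10)$ there are $\Lambda$ and $c\in(0,1)$ such that the following holds for all integers $h,\ell\ge1$. There is a network of maximum degree three with $n\le\ell2^h/c$ and $1-\beta\ge c/\ell^2$. On it there is a random $\Lambda$-regular instance, with $d\le h/c$ and $\mathrm{OPT}\ge1-\eta$, for which every $h\ell$-round algorithm satisfies*

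$$\mathbb E\,F(x_i)\le1-\frac1e+\eta\quad\text{for all }i,\qquad \mathbb E\,V(\boldsymbol x)\le1-\frac1e+\eta+\frac\ell c\,\mathbb E\,\Delta(\boldsymbol x).$$

For the main theorem, consider two tasks on $\Lambda$-regular instances with at most $n$ nodes and dimension at most $d$.

- **Task A.** On every network with $1-\beta\ge\delta^2$, achieve $\mathbb E\,\bar F(\boldsymbol x)\ge\gamma\,\mathrm{OPT}$.
- **Task B.** On every network, achieve $\mathbb E\,V(\boldsymbol x)\ge\gamma\,\mathrm{OPT}$ and $\mathbb E\,\Delta(\boldsymbol x)\le\delta$.

**Theorem 4.** *Fix $\gamma\in(0,1)$ with $\gamma\ne1-1/e$, and fix $\Lambda$ large enough in terms of $\gamma$. For all small enough $\delta$ and all $n,d$ with $\min\{d,\ln n\}\ge2\ln(1/\delta)$, the optimal number of rounds for each of Tasks A and B is*

$$\Theta\Big(\frac1\delta\Big)\ \text{ if }\gamma<1-\frac1e,\qquad\qquad\Theta\Big(\frac{\min\{d,\log n\}}\delta\Big)\ \text{ if }\gamma>1-\frac1e .$$

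*The implied constants depend only on $\gamma$ and $\Lambda$.*

## 7 Quadratic Programming and Movie Recommendation

Xie et al. test their methods on two classes. One consists of monotone DR-submodular quadratics on the cube. The other consists of multilinear extensions of facility location functions, in which a user's utility is her highest rating among the selected movies.

Let $\alpha_m=1-(1-1/m)^m$. The following substitute for Lemma 6 is inspired by the partition systems of Feige (1998).

**Lemma 7.** *Let $m\ge2$, $d=m^N$ and $k=d/m$. There are points $o_1,\dots,o_N\in\mathcal C_k$ and, for nonempty $P\subseteq[N]$, facility location extensions $\Phi_P$ in which each user gives rating $1$ to $m$ movies and rates no others, such that:*

*(a) $GR\le m$ and $LR^2\le m$;*

*(b) $\Phi_P(o_p)=1$ whenever $p\in P$;*

*(c) $\mathbb E\,\Phi_P(x)\le\alpha_m+\sqrt{m\xi}$ for $x$ and $P$ as in Lemma 6(c).*

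**Theorem 5.** *Let $\alpha=3/4$ for the quadratic class, and let $\alpha=\alpha_m$ for facility location with at most $m\ge2$ ratings per user.*

*(a) On every network, $O(1/\delta^2)$ rounds suffice for $V(\boldsymbol x)\ge\alpha\,\mathrm{OPT}$ and $\Delta(\boldsymbol x)\le\delta R$.*

*(b) Fix $\gamma>\alpha$. For small $\delta$, $n\ge\delta^{-2}$ and unrestricted dimension, Tasks A and B on rescaled instances of the class need $\Omega(\delta^{-1}\log n)$ rounds. This holds with $\Lambda=2$ for quadratics and $\Lambda=m$ for facility location.*

For $m=2$ the hard instances are maximum $k$-vertex cover problems, on which a centralized polynomial-time algorithm beats $3/4$ (Feige and Langberg, 2001). The locality threshold can therefore lie strictly below the computational one.

## 8 Conclusion

Gradient tracking attains the best ratio available to local algorithms, and a symmetric kernel attains that ratio without any spectral gap. Every larger ratio multiplies the number of rounds by $\min\{d,\log n\}$. Our matching bounds concern a fixed ratio, with $\Lambda$ allowed to depend on it. We do not claim that the dependence on $\epsilon$ in DeKFW is optimal.

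## Appendix

### A.1 Proof of Proposition 1

Take $W=\beta I+(1-\beta)\mathbf 1\mathbf 1^\top/n$ with $\beta=e^{-20/T}$, and put $b=\beta^{-T/2}=e^{10}$. Let $\mathcal C$ be the convex hull of $0$ and the basis vectors $\mathsf e_0,\dots,\mathsf e_n$. Let $F_i(x)=\langle c_i,x\rangle$ with $c_i=\mathsf e_0+b\,\mathsf e_i$. Then $\mathrm{OPT}=1$ for $n\ge b$.

On linear functions, DeGTFW chooses $v_i^{(t)}$ to maximize $\langle v,(W^t\boldsymbol c)_i\rangle$ and returns $\boldsymbol x=\frac1T\sum_{t=1}^TW^{T-t}\boldsymbol v^{(t)}$. Hence

$$V(\boldsymbol x)=\frac1T\sum_{t=1}^T\langle W^{T-t}\boldsymbol c,\boldsymbol v^{(t)}\rangle_n .$$

For $t<T/2$ we have $v_i^{(t)}=\mathsf e_i$, and the summand is at most $\beta^{T/2-t}+b/n$. For $t>T/2$ and large $n$ we have $v_i^{(t)}=\mathsf e_0$, and the summand is $1$. Since $\beta^{1/2}/(1-\beta)=1/(2\sinh(10/T))\le T/20$, for large $n$ we get

$$V(\boldsymbol x)\le\frac1{20}+\frac{T+1}{2T}+\frac bn\le0.6 .\qquad\blacksquare$$

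### A.2 Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\bar x$ be the mean of the $x_i$, and let $\bar{\boldsymbol x}=(\bar x,\dots,\bar x)$. Both $V(\boldsymbol x)$ and $\bar F(\boldsymbol x)$ are within $G\|\boldsymbol x-\bar{\boldsymbol x}\|_n$ of $F(\bar x)$. Moreover, $\Delta(\boldsymbol x)^2\ge2(1-\beta)\|\boldsymbol x-\bar{\boldsymbol x}\|_n^2$. ∎

*Lemma 2.* Put $b_j=4^{-s}\binom{2s}{s+j}$. On the eigenspace of $W$ with eigenvalue $\cos\vartheta$, the matrix $K_s$ acts as $\cos^{2s}(\vartheta/2)=\sum_jb_je^{\mathrm ij\vartheta}$. The matrix $Q_s$ acts as $q=\sum_{|j|\le r}b_je^{\mathrm ij\vartheta}$. Thus $|q|\le1$, and by Hoeffding's inequality the two differ by at most $\sum_{|j|>r}b_j\le2e^{-r^2/s}$.

The truncated sequence $(b_j)$ is unimodal, so its total variation is $2b_0$. Using $b_0\le1/\sqrt{\pi s}$,

$$2(1-\cos\vartheta)\,q^2=|(1-e^{\mathrm i\vartheta})q|^2\le4b_0^2\le2/s .$$

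This bounds $\Delta(Q_s\boldsymbol z)^2=2\langle\boldsymbol z,(I-W)Q_s^2\boldsymbol z\rangle_n$. The case $r=s$ gives the bound for $K_s$. ∎

### A.3 Proof of Theorem 1

Write $K=K_s$ and $Q=Q_s$, so that $\|Q-K\|\le1/T$. The algorithm uses $(2T+1)r$ rounds. Projection is nonexpansive, so Lemma 2 gives $\Delta(\boldsymbol x)\le\Delta(Q\boldsymbol z^{(T+1)})\le\delta R$.

Let $\boldsymbol w^{(t)}=K\boldsymbol z^{(t)}$. Since $K$ is nonnegative and stochastic, $w_i^{(t)}\in\frac{t-1}T\mathcal C\subseteq\mathcal X$. Fix $t$, write $\boldsymbol w=\boldsymbol w^{(t)}$, and put $\hat g_i=\nabla F_i(w_i)$.

Let $x^*$ be optimal for (1). Monotonicity and concavity along nonnegative directions give

$$F_i(x^*)\le F_i(w_i\vee x^*)\le F_i(w_i)+\langle\hat g_i,x^*\rangle .$$

With $\boldsymbol x^*=(x^*,\dots,x^*)=K\boldsymbol x^*$, averaging yields $\langle K\hat{\boldsymbol g},\boldsymbol x^*\rangle_n\ge\mathrm{OPT}-V(\boldsymbol w)$.

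Let $E_t=\|Q\boldsymbol g-K\hat{\boldsymbol g}\|_n$. Clipping is nonexpansive, so $\|\boldsymbol u-\boldsymbol w\|_n\le R/T$. Hence

$$\mathbb E\,E_t\le\mathbb E\|\boldsymbol g-\hat{\boldsymbol g}\|_n+G/T\le\sigma+(LR+G)/T .$$

By the choice of $\boldsymbol v$ and the symmetry of $K$,

$$\langle\hat{\boldsymbol g},K\boldsymbol v\rangle_n=\langle K\hat{\boldsymbol g},\boldsymbol v\rangle_n\ge\mathrm{OPT}-V(\boldsymbol w)-2RE_t .$$

Since $\boldsymbol w^{(t+1)}=\boldsymbol w+K\boldsymbol v/T$, smoothness gives

$$\mathrm{OPT}-V(\boldsymbol w^{(t+1)})\le\Big(1-\frac1T\Big)\big(\mathrm{OPT}-V(\boldsymbol w^{(t)})\big)+\frac{2RE_t}T+\frac{LR^2}{2T^2}.$$

Iterating from $V(0)\ge0$, we obtain

$$\mathbb E\,V(\boldsymbol w^{(T+1)})\ge\Big(1-\frac1e\Big)\mathrm{OPT}-2\sigma R-\frac{2GR+\frac52LR^2}T .$$

Finally, $w_i^{(T+1)}\in\mathcal C$, so $\|\boldsymbol x-\boldsymbol w^{(T+1)}\|_n\le R/T$. This costs at most a further $GR/T$. ∎

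### A.4 Proof of Lemma 3

For a tuple $\boldsymbol p$ of distributions, let $\mathsf H(\boldsymbol p)$ be their mean Shannon entropy, and let $\boldsymbol p'=K_1\boldsymbol p$. Using $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|^2$ and $K_1=(I+W)/2$,

$$\begin{aligned}\mathsf H(\boldsymbol p')-\mathsf H(\boldsymbol p)&=\frac1n\sum_{i,j}(K_1)_{ij}\,\mathrm{KL}(p_j\|p_i')\\&\ge\frac1{2n}\sum_{i,j}W_{ij}\Big(\big\|\sqrt{p_i}-\sqrt{p_i'}\big\|^2+\big\|\sqrt{p_j}-\sqrt{p_i'}\big\|^2\Big)\ \ge\ \frac14\Delta(\sqrt{\boldsymbol p})^2 .\end{aligned}$$

Apply this to $\boldsymbol p=K_t\boldsymbol y$ for $t=1,\dots,s$. The left-hand sides telescope to at most $\ln\nu$. The claim follows because $\|\sqrt p-\sqrt q\|^2$ is jointly convex in $(p,q)$. ∎

### A.5 Proof of Lemma 4

For each $t$, we have $\Pr[a_t>0]=1/|\mathcal Z|$ and $\Pr[a_t=1,\ Z_t=z]=p(z)/((1+\eta)^2|\mathcal Z|)$. Considering the first $t$ with $a_t>0$ proves the first claim.

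Let $a,b$ be the weights of the first sample for $p,q$. Condition on $Z_1=z$, and let $\tau\ge\tau'$ be the numbers $\sqrt{p(z)},\sqrt{q(z)}$ in decreasing order. Then $a\ne b$ requires $\tau'^2/4\le U_1\le\tau^2$.

- If $\tau\ge2\tau'$, the conditional mean of $(a-b)^2$ is at most $\tau^2\le4(\tau-\tau')^2$.
- Otherwise, use $|a-b|\le(\tau-\tau')/(\eta\sqrt{U_1})$. The conditional mean is at most $(\ln16)(\tau-\tau')^2/\eta^2$.

Therefore

$$\mathbb E(a-b)^2\le\frac{4\|\sqrt p-\sqrt q\|^2}{\eta^2|\mathcal Z|}.\tag{2}$$

Let $\rho'$ be the rounding defined by the samples with $t\ge2$. Put $D=\rho(p)-\rho(q)$ and $D'=\rho'(p)-\rho'(q)$. Then $D=(a-b)(Z_1-\rho'(q))+(1-a)D'$, and Young's inequality gives

$$\|D\|^2\le68R^2(a-b)^2+\Big((1-a)^2+\tfrac1{16}\mathbf 1[a\ne b]\Big)\|D'\|^2 .$$

The vector $D'$ is independent of $(a,b)$ and has the law of $D$. Also $\mathbb E(1-a)^2\le1-1/(4|\mathcal Z|)$ and $\Pr[a\ne b]\le2/|\mathcal Z|$. Hence $\mathbb E\|D\|^2\le544R^2|\mathcal Z|\,\mathbb E(a-b)^2$, and (2) finishes the proof. ∎

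### A.6 Proof of Theorem 2

The matrix $\bar Q$ is a polynomial of degree at most $r$ in $W$, so the algorithm uses $2r=O(\lambda^{-1}\ln(\nu/\lambda))$ rounds. Lemma 2 gives $\sqrt\nu\,\|\bar Q-\bar K\|\le\lambda^2/2$.

Let $\boldsymbol p=\bar K\boldsymbol y$. At most $\nu$ points receive votes, so Cauchy-Schwarz gives

$$\frac1n\sum_i\|\tilde p_i-p_i\|_1\le\frac2n\sum_i\|((\bar Q-\bar K)\boldsymbol y)_i\|_1\le\lambda^2.\tag{3}$$

*Disagreement.* By (3), $\|\sqrt{\tilde{\boldsymbol p}}-\sqrt{\boldsymbol p}\|_n\le\lambda$. Lemma 3 gives $\Delta(\sqrt{\boldsymbol p})\le2\lambda$, so $\Delta(\sqrt{\tilde{\boldsymbol p}})\le4\lambda$. Lemma 4 then yields $\mathbb E\,\Delta(\boldsymbol x)\le200\lambda R/\eta=\delta R$.

*Value.* The entries of each $f_i$ lie in $[0,GR]$. We claim that

$$\frac1n\sum_i\|((\bar Q-\bar K)\boldsymbol f)_i\|_\infty\le\lambda^2GR/2 .$$

If $|\mathcal Z|\le\nu$, this follows from $\|\boldsymbol f\|_n\le GR\sqrt\nu$. If $n\le\nu$, it follows because each row of $\bar Q-\bar K$ has $\ell_1$ norm at most $\sqrt n\,\|\bar Q-\bar K\|$.

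Let $z^*\in\mathcal Z$ be within $\eta R$ of an optimum. By the symmetry of $\bar K$ and the choice of $z_i$,

$$\langle\boldsymbol p,\boldsymbol f\rangle_n=\frac1n\sum_i(\bar K\boldsymbol f)_i(z_i)\ge\frac1n\sum_i(\bar K\boldsymbol f)_i(z^*)-\lambda^2GR\ge\mathrm{OPT}-F(0)-(\eta+\lambda^2)GR .$$

By (3), replacing $\boldsymbol p$ with $\tilde{\boldsymbol p}$ costs at most $\lambda^2GR$. Since $F_i\ge F_i(0)$, Lemma 4 gives $\mathbb E\,V(\boldsymbol x)-F(0)\ge\langle\tilde{\boldsymbol p},\boldsymbol f\rangle_n-2\eta GR$. The total loss is at most $(3\eta+2\lambda^2)GR\le4\eta GR$. ∎

### A.7 Proof of Lemma 5

*The network.* We use the existence of cubic expanders (see, e.g., Friedman, 2008). There is $c_0>0$ such that, for every even $n_0\ge4$, some cubic graph on $n_0$ vertices has second smallest Laplacian eigenvalue at least $c_0$.

Take $n_0=6J2^h$ and replace each edge by a path of length $\ell$. Call the original vertices *hubs*. The resulting graph has $n_0\ell\le n\le\frac32n_0\ell$ nodes. Let $W=I-\mathcal L/6$, where $\mathcal L$ is its Laplacian. The eigenvalues of $W$ lie in $[0,1]$.

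To bound the gap, take a real function $g$ on the nodes, shifted to have mean zero on the hubs. Let $\mathcal E=g^\top\mathcal Lg$, and let $\mathcal E_\pi$ be the contribution of the path $\pi$. Any two values on $\pi$ have squared difference at most $\ell\mathcal E_\pi$. Hence

$$\sum_{\text{hubs }b}g(b)^2\le\ell\mathcal E/c_0 .$$

An interior node $i$ of a path $\pi$ with endpoint $b$ satisfies $g(i)^2\le2g(b)^2+2\ell\mathcal E_\pi$. Summing gives $\sum_ig(i)^2\le(6/c_0+2)\ell^2\mathcal E$. Thus $1-\beta\ge c_1/\ell^2$ for an absolute constant $c_1$.

*The sets.* Create $J$ labels for each hub. Their *region* is the ball of radius $(h+1)\ell$ around that hub. It has at most

$$1+3\ell(2^{h+1}-1)\le6\ell2^h\le n/J$$

nodes. Add one label $\star$ whose region is the whole graph. Number the $N$ labels by a uniformly random bijection with $[N]$. Let $P_i$ consist of the numbers of the labels whose regions contain $i$. The number of $\star$ proves (a).

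For (b), choose a hub within distance $\ell$ of $i$. The regions of its $J$ labels and of $\star$ all contain the ball of radius $h\ell$ around $i$. Permuting the numbers of these $J+1$ labels therefore changes no set $P_j$ in that ball.

Condition on the bijection up to such permutations. This determines those sets $P_j$. Any given $p$ is then the number of $\star$ with probability at most $1/(J+1)$. If it is not, its region contains $u$ with probability at most $1/J$. Averaging over the conditioning gives (b). ∎

### A.8 Proof of Lemma 6

Put $S=\ln(1/\theta)$ and $M=\lceil(S+4)/\theta\rceil$. Let $m\ge M^2$ be an integer, large enough in terms of $\theta$. All implied constants below depend only on $\theta$, and not on $m$, $N$ or $P$.

*Peaks.* Let $k=\lceil6m\ln N\rceil$ and $d=km$, and arrange the coordinates in $k$ rows of length $m$. Form sets $A_1,\dots,A_N$ by choosing one random coordinate in each row. By Chernoff's bound, $\Pr[|A_p\cap A_q|>2k/m]\le e^{-k/(3m)}\le N^{-2}$ for $p\ne q$. We may therefore fix sets whose pairwise intersections all have size at most $2k/m$.

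Let $o_p$ be the indicator of $A_p$, and define

$$w=\frac1k\sum_ex_e,\qquad y_p=\frac1k\sum_{e\in A_p}x_e\in[0,1],\qquad y_{pq}=\frac1k\sum_{e\in A_p\cap A_q}x_e\in\Big[0,\frac2m\Big].$$

Call $p$ *active* at $x$ if $y_p\ge\theta$. On $\mathcal U=\{x\in[0,1]^d:w<S+3\}$, fewer than $M$ indices are active. Indeed, by inclusion-exclusion, $M$ active indices would give $w\ge M\theta-\binom M2\frac2m\ge S+3$.

*The functions.* Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $y\in[0,1]$, set

$$a(y)=\chi\Big(\frac y\theta-1\Big),\qquad Y(y)=\int_0^y\chi\Big(\frac t\theta-2\Big)dt,\qquad\varphi(y)=\int_0^y\frac{Y(t)}{1-Y(t)}\,dt .$$

We have $(y-3\theta)_+\le Y(y)\le(y-2\theta)_+$. Hence $\varphi=0$ on $[0,2\theta]$, $\varphi'\ge0$, and

$$0\le\varphi''\le(1+\varphi')^2\le\frac1{4\theta^2},\qquad1+\varphi(1)=\int_0^1\frac{dt}{1-Y(t)}\ge\ln\frac1{3\theta}.\tag{4}$$

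For $t\ge0$, let $\psi(t)=\int_0^te^{-\tau}(1-\chi(\tau-S))\,d\tau$. Then $\psi'\ge0$ and $\psi''\le-\psi'$. Also $\psi(t)\le1-e^{-t}$, with equality for $t\le S$, and $\psi$ is constant on $[S+1,\infty)$. Define

$$H=(1+\theta)w+\sum_{p\in P}\varphi(y_p)-E,\qquad E=\frac1{\theta^2}\sum_{\substack{p,q\in P\\p<q}}a(y_p)\,a(y_q)\,y_{pq}^2 .$$

The term $E$ is tiny, but its curvature will restore submodularity where active peaks overlap. Set $\Phi_P=\psi(H)$ on $\mathcal U$, and $\Phi_P=\psi(S+1)$ elsewhere.

*Derivatives.* Write $\partial_e$ for $k\,\partial/\partial x_e$. Terms involving an inactive index vanish locally, so on $\mathcal U$ at most $M^2$ terms of $E$ contribute. Any term that retains a factor $y_{pq}$ after differentiation is $O(1/m)$. Thus $E=O(1/m)$, $\partial_eE=O(1/m)$, and

$$\partial_e\partial_{e'}E=\frac2{\theta^2}\sum_{\substack{p,q\in P\\p<q}}a(y_p)a(y_q)\,\mathbf 1[e,e'\in A_p\cap A_q]+O(1/m).$$

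Given $e,e'$, possibly equal, let $\mathcal I=\{p\in P:\ e,e'\in A_p,\ y_p>2\theta\}$. Note that $a(y_p)=1$ for $p\in\mathcal I$. For large $m$,

$$\partial_eH\ge1+\frac\theta2+\sum_{p\in P:\,e\in A_p}\varphi'(y_p),\qquad\partial_e\partial_{e'}H\le\theta+\sum_{p\in\mathcal I}\varphi''(y_p)-\frac{|\mathcal I|(|\mathcal I|-1)}{\theta^2}.$$

In particular, $H\ge H(0)=0$ on $\mathcal U$. We now apply (4) to the second bound.

- If $|\mathcal I|\ne1$, it is at most $\theta$.
- If $\mathcal I=\{p\}$, it is at most $\theta+(1+\varphi'(y_p))^2\le(1+\theta/2+\varphi'(y_p))^2$.

In both cases $\partial_e\partial_{e'}H\le\partial_eH\,\partial_{e'}H$. Consequently, on $\mathcal U$,

$$\partial_e\Phi_P\ge0,\qquad\partial_e\partial_{e'}\Phi_P\le\psi'(H)\big(\partial_e\partial_{e'}H-\partial_eH\,\partial_{e'}H\big)\le0 .$$

For large $m$ we also have $H\ge w-1$ on $\mathcal U$, so $\Phi_P$ is already constant where $w>S+2$. The two definitions therefore join smoothly, and $\Phi_P$ is monotone and DR-submodular on the whole cube.

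*(a)* Fewer than $M$ indices are active on $\mathcal U$. Hence $|\partial_e\Phi_P|$ and $|\partial_e\partial_{e'}\Phi_P|$ are at most some $B=B(\theta)$. We may take $G=B\sqrt d/k$ and $L=Bd/k^2$, which gives (a) with $\Lambda=Bm$.

*(b)* At $o_p$ we have $w=y_p=1$, and every other index is inactive because $2/m<\theta$. If $p\in P$, then (4) gives $H\ge\ln(1/(3\theta))$. Hence $\Phi_P(o_p)\ge1-3\theta$.

*(c)* Since $\mathcal C_k\subset\mathcal U$, the set $P$ contains an index active at $x$ with probability at most $M\xi$. If it contains none, then $H=(1+\theta)w\le1+\theta$, and so $\Phi_P(x)\le1-1/e+\theta$. In all cases $\Phi_P(x)\le1$. ∎

### A.9 Proof of Theorem 3

Take $\theta=\eta/3$, the constants $M,\Lambda$ of Lemma 6, and $J=\lceil2M/\theta\rceil$. On the network of Lemma 5, set $F_i=\Phi_{P_i}$ and $\mathcal C=\mathcal C_k$, rescaled so that $R=1$. The dimension is $O_\eta(\log N)=O_\eta(h)$. Lemmas 5(a) and 6(b) give $\mathrm{OPT}\ge1-\eta$.

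Fix a node $i$. Condition on the algorithm's random bits and on the sets $P_j$ with $\operatorname{dist}(i,j)\le h\ell$. This fixes $x_i$. The value $F(x_i)$ is the mean of $\Phi_{P_u}(x_i)$ over a uniform node $u$. Lemmas 5(b) and 6(c) therefore give

$$\mathbb E\,F(x_i)\le1-1/e+\theta+2M/J\le1-1/e+\eta .$$

By Lemma 1, $V(\boldsymbol x)\le\bar F(\boldsymbol x)+\Lambda\sqrt{2/c_1}\,\ell\,\Delta(\boldsymbol x)$. Taking $c$ small enough in terms of $\eta$ gives all the stated bounds. ∎

### A.10 Proof of Theorem 4

Put $\mu=\min\{d,\ln n\}$. By hypothesis $n\ge\delta^{-2}$, and $\mu$ is large when $\delta$ is small.

*Upper bounds.* Recall that $\mathrm{OPT}\ge1/2$. If $\gamma<1-1/e$, Theorem 1 with a large constant $T$ solves Task B in $O(1/\delta)$ rounds. For any $\gamma<1$, Theorem 2 with a small constant $\eta$ solves it in $O(\mu/\delta)$ rounds.

For Task A, pick $\gamma'\in(\gamma,1)$ on the same side of $1-1/e$. Solve Task B with ratio $\gamma'$ and disagreement $(\gamma'-\gamma)\delta/(3\Lambda)$, and apply Lemma 1.

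*Lower bound for $\gamma>1-1/e$.* Choose $\eta<1/10$ with $\gamma(1-\eta)>1-1/e+2\eta$. Apply Theorem 3 with

$$\ell=\lfloor c\eta/\delta\rfloor,\qquad h=\big\lfloor\min\{cd,\ \log_2(cn/\ell)\}\big\rfloor .$$

The instance has at most $n$ nodes, dimension at most $d$, and gap at least $\delta^2$. Every $h\ell$-round algorithm has $\mathbb E\,\bar F\le1-1/e+\eta$. If it has $\mathbb E\,\Delta\le\delta$, then also $\mathbb E\,V\le1-1/e+2\eta$. It therefore solves neither task. Since $\ell\le1/\delta\le\sqrt n$, we have $h\ell=\Omega(\mu/\delta)$.

*Lower bound for every $\gamma>0$.* Let $J=\lceil6/\gamma\rceil$ and $\ell=\lfloor1/(J^3\delta)\rfloor$. Take a cycle of $J\ell$ nodes with $W=I-\mathcal L/6$. Its gap is at least $2/(J\ell)^2\ge\delta^2$.

Let $\mathcal C=\mathcal C_1\subset\mathbb R^J$, and draw $p\in[J]$ uniformly. Give $\ell$ consecutive nodes the function $J\langle\mathsf e_p,x\rangle$, and give all other nodes the zero function. Then $F(x)=\langle\mathsf e_p,x\rangle$, $\mathrm{OPT}=1$, and the instance is $J$-regular.

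After $\ell$ rounds, all but $3\ell$ outputs are independent of $p$. Hence $\mathbb E\,\bar F\le4/J<\gamma$. If $\mathbb E\,\Delta\le\delta$, Lemma 1 gives $\mathbb E\,V\le4/J+J^2\ell\delta\le5/J<\gamma$. Both tasks thus need more than $\ell=\Omega(1/\delta)$ rounds. ∎

### A.11 Proof of Lemma 7

Index the movies by $\omega\in\mathbb Z_m^N$. The users of $\Phi_P$ are all tuples $(\omega^0,\dots,\omega^{m-1})$ such that $\omega^j_p=\omega^0_p+j$ for every $j$ and every $p\in P$. The $m$ movies in a tuple are distinct because $P\ne\emptyset$. Averaging over users,

$$\Phi_P(x)=1-\mathbb E\prod_{j}\big(1-x(\omega^j)\big).$$

*(a)* Each movie is rated by a fraction $m/d$ of the users. So first derivatives are at most $m/d$, and absolute row sums of the Hessian are at most $m^2/d$. With $R^2=d/m$, this gives $GR\le\sqrt m$ and $LR^2\le m$.

*(b)* Let $o_p$ be the indicator of $\{\omega:\omega_p=0\}$, a set of size $k$. If $p\in P$, this set meets every tuple.

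*(c)* Let $\bar x\le1/m$ be the mean of $x$ over all movies, and let $x_P$ be its conditional mean given the coordinates in $P$. Given their coordinates in $P$, the movies of a random user are independent. Hence

$$\Phi_P(x)=1-\mathbb E_\omega\prod_j\big(1-x_P(\omega+j\mathbf 1)\big)\le1-(1-\bar x)^m+m\,\mathbb E_\omega|x_P-\bar x| .$$

By Parseval's identity on $\mathbb Z_m^N$,

$$\mathbb E_\omega(x_P-\bar x)^2=\sum_{\kappa\ne0,\ \operatorname{supp}\kappa\subseteq P}|\hat x(\kappa)|^2 .$$

Each $\kappa\ne0$ appears in this sum with probability at most $\xi$. Also $\sum_\kappa|\hat x(\kappa)|^2=\mathbb E_\omega x^2\le1/m$. Cauchy-Schwarz now gives $\mathbb E\,\Phi_P(x)\le\alpha_m+m\sqrt{\xi/m}$. ∎

### A.12 Proof of Theorem 5

*(a)* For $|A|\le m$ and $x\in[0,1]^d$, we use the standard inequalities (Ageev and Sviridenko, 2004)

$$\alpha_m\min\Big\{1,\sum_{e\in A}x_e\Big\}\le1-\prod_{e\in A}(1-x_e)\le\min\Big\{1,\sum_{e\in A}x_e\Big\}.$$

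Splitting the ratings into level sets writes a facility location extension as a nonnegative combination of such middle terms.

A quadratic $b_0+b^\top x+\frac12x^\top Hx$ in our class, with $H$ symmetric, has $b_0\ge0$, $H\le0$ entrywise, and $b+H\mathbf 1\ge0$. It equals

$$b_0+(b+H\mathbf 1)^\top x+\sum_e|H_{ee}|\Big(x_e-\frac{x_e^2}2\Big)+\sum_{e<e'}|H_{ee'}|\big(1-(1-x_e)(1-x_{e'})\big).$$

The first three terms are concave and nonnegative, and $\alpha_2=3/4$. So in both classes there are concave functions $\hat F_i$ with $\alpha\hat F_i\le F_i\le\hat F_i$.

Let $K=K_s$ with $s=\lceil2/\delta^2\rceil$. Node $j$ computes $z_j\in\arg\max_{z\in\mathcal C}\sum_iK_{ji}F_i(z)$, and the output is $\boldsymbol x=K\boldsymbol z$. This takes $2s$ rounds, and Lemma 2 gives $\Delta(\boldsymbol x)\le\delta R$. By Jensen's inequality for $\hat F_i$ and the symmetry of $K$,

$$V(\boldsymbol x)\ge\frac\alpha n\sum_{i,j}K_{ij}F_i(z_j)\ge\frac\alpha n\sum_{i,j}K_{ij}F_i(x^*)=\alpha\,\mathrm{OPT}.$$

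*(b)* Repeat the proof of Theorem 3 with Lemma 7 in place of Lemma 6 and with $J=\lceil2m/\eta^2\rceil$. This gives the conclusions of Theorem 3 with $\alpha_m$ in place of $1-1/e$ and $\Lambda=m$, but without the bound on $d$. Now argue as in A.10 with $h=\lfloor\log_2(cn/\ell)\rfloor$. For $m=2$ the functions of Lemma 7 are quadratic, which covers the quadratic class. ∎
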